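\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptionA}{Assumption}
\newtheorem{assumptionB}{Assumption}
\renewcommand{\theassumptionA}{A\arabic{assumptionA}}
\renewcommand{\theassumptionB}{B\arabic{assumptionB}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
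\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\hb}{\widehat{\bbeta}}
\newcommand{\hbi}{\widehat{\bbeta}_{/i}}
\newcommand{\hbj}{\widehat{\bbeta}_{/j}}
\newcommand{\bo}{\bbeta^{\circ}}
\newcommand{\dl}{\dot{\ell}}
\newcommand{\ddl}{\ddot{\ell}}
\newcommand{\dddl}{\dddot{\ell}}
\newcommand{\Itrue}{\mathcal{I}^{\mathrm{True}}}
\newcommand{\Iif}{\mathcal{I}^{\mathrm{IF}}}
\newcommand{\Inew}{\mathcal{I}^{\mathrm{New}}}
\newcommand{\polylog}{\mathrm{PolyLog}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Newfluence by a Reversed Newton Step:\\ A Short Proof of Its Accuracy in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

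\begin{document}
\maketitle

\begin{abstract}
Influence functions are meant to predict how a test loss changes when one training point is deleted. Zou, Auddy, Kwon, Rahnama Rad and Maleki showed that, when the dimension is proportional to the sample size, this prediction is off by a leverage factor, while a one-step Newton estimate called Newfluence has error $\polylog(n)/n$. Their proof imports its main estimate from a separate paper on machine unlearning.

We give a short, self-contained proof of their theorem. It applies one scalar Taylor bound twice. At the leave-one-out fit, the bound shows that deleting a point barely moves any coefficient or any other fitted value. At the full fit, it then shows that the Newton step is accurate. No Hessians are averaged or compared with one another, and the result holds for all training points simultaneously.
\end{abstract}

\section{Introduction}

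\subsection{Background and literature review}\label{ssec:background}

A basic question in data attribution is how much a prediction owes to one training point. Let $\hb\in\RR^p$ be fitted on $n$ observations, let $\hbi$ be fitted without the $i$th, and let $\ell_0$ be the loss at a test point. The true influence of observation $i$ is $\ell_0(\hbi)-\ell_0(\hb)$. To avoid refitting, one approximates the displacement
\[
\bDelta:=\hbi-\hb,
\]
either by an influence function \citep{hampel,koh} or by a single Newton step $\bd$ taken from $\hb$ \citep{pregibon,rad}.

\citet{newfluence} compared the two approximations for regularized generalized linear models with $p\asymp n$. Up to logarithmic factors, they showed that the true influence is $O(n^{-1/2})$, that the Newton estimate recovers it with error $O(n^{-1})$, and that the influence function recovers only a fraction $1-H_{ii}$ of it, where $H_{ii}$ is the leverage. The difficult part is the bound
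\begin{equation}\label{eq:goal}
\|\bd-\bDelta\|=O_P\big(n^{-1/2}\,\polylog(n)\big),
\end{equation}
which they quote from Lemma 3.3 of \citet{removal}. The textbook analysis of Newton's method does not give \eqref{eq:goal}. It bounds the error by a multiple of $\|\bDelta\|^2$, and here $\|\bDelta\|$ is typically of order one.

The established route to \eqref{eq:goal} is that of \citet{rad} and \citet{removal}. It expresses $\bDelta$ through the inverse of a Hessian averaged along the segment from $\hb$ to $\hbi$. It then compares the inverses of three matrices: this average, the Hessian at $\hb$, and the Hessian at $\hbi$. The leave-one-out expansion of \citet[Section 4.1]{louart} starts from the same averaged Hessian. Related work treats the Newton step in unlearning \citep{pandey}, under local convexity \citep{rubinstein}, and inside the TRAK algorithm \citep{tong}. \citet{bellec} analyzes approximate leave-one-out risk estimates for nonsmooth penalties, and \citet{cui} derives precise asymptotics for influence diagnostics.

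We replace the comparison of matrices by two easier questions.

\smallskip
$\mathcal{Q}_1$: Along which displacements of length about one is the gradient of the objective nearly linear?

$\mathcal{Q}_2$: Why is $\bDelta$ one of them?
\smallskip

Call a displacement \emph{flat} if it moves each coefficient and each retained fitted value by at most about $n^{-1/2}$. The objective is a sum of $O(n)$ functions of one variable. Along a flat displacement the derivative of each has a Taylor remainder of about $n^{-1}$, so the remainder of the gradient has norm at most about $n^{-1/2}$. This answers $\mathcal{Q}_1$.

For $\mathcal{Q}_2$, take a Newton step in the reverse direction, from $\hbi$ towards $\hb$. This step is a scalar multiple of a conditionally Gaussian vector, so it is flat. By the answer to $\mathcal{Q}_1$ it lands within about $n^{-1/2}$ of $\hb$, and hence $\bDelta$ is flat too. Applying the answer to $\mathcal{Q}_1$ once more, now at $\hb$, gives \eqref{eq:goal}.

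The closest earlier argument is that of \citet[Section 3]{elkaroui}, which builds on \citet{pnas}. For ridge-penalized robust regression, El Karoui approximates $\hb$ by a trial point constructed from $\hbi$ and a proximal map, and bounds the gradient at that point. Our reverse step adapts his idea, and our a priori bounds (Lemma~\ref{lem:apriori}) follow his Lemmas 2.2 and 3.4. The independence of the deleted point from the Hessian at $\hbi$ is central both to his argument and to the route above. We make two changes. We freeze the slope of the deleted loss at its actual value, which removes the proximal map. We also use the reverse step only to certify that $\bDelta$ is flat, which lets us reach the forward step $\bd$ without comparing Hessians.

\subsection{Notations}

Bold symbols are vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\be_1,\dots,\be_p$ is the standard basis. We write $[n]=\{1,\dots,n\}$, and $\polylog(n)$ stands for some fixed power of $\log n$. All limits are taken as $n,p\to\infty$ with $n/p\to\gamma_0\in(0,\infty)$.

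For random variables $U$ and $V\ge0$, which may carry indices such as $i,j,k$, we write $U\lesssim V$ if there is a constant $c$ such that
\[
\PP\big(|U|\le(\log n)^c\,V\ \text{ for all values of the indices}\big)\to1 .
\]
Such bounds may be added, multiplied and chained a bounded number of times. If $V>0$ is deterministic, then $U\lesssim V$ implies $\max|U|=o_P(V\,\polylog(n))$, as one sees by increasing $c$ by one.

\section{Theoretical results}

\subsection{Three measures of influence for regularized ERM}

Let $\bz_j=(y_j,\bx_j)\in\RR\times\RR^p$, $0\le j\le n$, be i.i.d. The point $\bz_0$ is the test point and the others form the training set. Given a loss $\ell(y,u)$, put $\ell_j(\bbeta)=\ell(y_j,\bx_j^\top\bbeta)$. Dots denote derivatives in $u$, so that $\dl_j(\bbeta)=\dl(y_j,\bx_j^\top\bbeta)$. For a regularizer $r$ and a fixed $\lambda>0$, let $\hb$ and $\hbi$ minimize, respectively,
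\[
L_n(\bbeta)=\sum_{j=1}^n\ell_j(\bbeta)+\lambda r(\bbeta)
\qquad\text{and}\qquad
L_{n,/i}(\bbeta)=L_n(\bbeta)-\ell_i(\bbeta).
\]
Define the Hessian, the leverage and the Newton step by
\[
\bG=\nabla^2L_n(\hb),\qquad
H_{ii}=\ddl_i(\hb)\,\bx_i^\top\bG^{-1}\bx_i,\qquad
\bd=\frac{\dl_i(\hb)\,\bG^{-1}\bx_i}{1-H_{ii}} .
\]
The true influence, the classical influence function and Newfluence are
\[
\Itrue=\ell_0(\hbi)-\ell_0(\hb),\qquad
\Iif=\dl_0(\hb)\,\dl_i(\hb)\,\bx_0^\top\bG^{-1}\bx_i,\qquad
\Inew=\ell_0(\hb+\bd)-\ell_0(\hb).
\]

\subsection{The main theorem: Smooth case}

The following six assumptions are those of \citet{newfluence}. The first four concern the objective.

\begin{assumptionA}\label{a:sep}
The regularizer has the form $r(\bbeta)=\sum_{k=1}^p r_k(\beta_k)$.
\end{assumptionA}

\begin{assumptionA}\label{a:smooth}
The functions $\ell(y,\cdot)$ and $r$ are nonnegative and have two derivatives.
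\end{assumptionA}

\begin{assumptionA}\label{a:convex}
Each $\ell(y,\cdot)$ is convex, and $r$ is $\nu$-strongly convex for a constant $\nu>0$.
\end{assumptionA}

\begin{assumptionA}\label{a:growth}
For some constants $C,s>0$, each of $\ell(y,u)$, $|\dl(y,u)|$ and $|\dddl(y,u)|$ is at most $C(1+|y|^s+|u|^s)$. The map $\bbeta\mapsto\nabla^2r(\bbeta)$ is Lipschitz in Frobenius norm, with constant $O(\polylog(n))$.
\end{assumptionA}

The other two concern the data.

\begin{assumptionB}\label{b:x}
The features have law $\mathcal{N}(\bzero,\bSigma)$, where $\|\bSigma\|\le C_X/p$ for a constant $C_X$.
\end{assumptionB}

\begin{assumptionB}\label{b:y}
There is $C_y(n)=O(\polylog(n))$ with $\PP(|y_j|>C_y(n))=o(n^{-1})$.
\end{assumptionB}

We also spell out a centering convention that is tacit in that paper (see Remark~\ref{rem:center}). The minimizer $\bo:=\argmin r$, which is $\bzero$ for the usual penalties, satisfies
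\begin{equation}\label{eq:center}
\|\bo\|=O\big(\sqrt p\;\polylog(n)\big).
\end{equation}

\begin{theorem}[\citealp{newfluence}, Theorem 2.1]\label{thm:main}
In the setting above,
\begin{enumerate}
\item $|\Inew-\Itrue|=o_P\big(\frac1n\polylog(n)\big)$;
\item $|\Itrue|=O_P\big(\frac1{\sqrt n}\polylog(n)\big)$;
\item $|\Iif-(1-H_{ii})\,\Itrue|=o_P\big(\frac1n\polylog(n)\big)$.
\end{enumerate}
Moreover, each bound holds for the maximum of its left side over $i\in[n]$.
\end{theorem}

Appendix~\ref{app:newton} proves \eqref{eq:goal}, and Appendix~\ref{app:proof} deduces the theorem. Both use the two elementary lemmas of Appendix~\ref{app:aux}, which may be read first.

\begin{remark}\label{rem:center}
Convention \eqref{eq:center} gives up no case covered by the original proof. It holds if $r$ is minimized at zero, or if all the $r_k$ equal one fixed function. The original proof uses the bound $\|\hbi\|=O_P(\sqrt p)$ without derivation, and that bound implies \eqref{eq:center}. Some such convention is necessary, because Part 2 is false if $\bo$ may drift arbitrarily fast with $n$. Appendix~\ref{app:center} verifies the last two claims. It plays no role in the proof of the theorem.
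\end{remark}

\begin{remark}
Beyond calculus, the proof uses only the tail bound for a normal variable and the standard bound on the norm of a Gaussian matrix. These enter through parts (a) and (b) of Lemma~\ref{lem:basic}, so the theorem holds for any i.i.d.\ design with those two properties.
\end{remark}

\section{Concluding Remarks}

Deleting an observation can move the estimator by a distance of order one, but the move is spread thinly over the coefficients and the remaining fitted values. This is why one Newton step suffices. The spreading is hard to see from $\hb$, whose Hessian depends on the deleted point, and easy to see from $\hbi$. Since flatness is a property of the segment between the two fits, it can be proved at one end and used at the other. The argument relies on strong convexity and smoothness, and we make no claim for nonsmooth penalties or nonconvex models.

\appendix

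\section{The Newton step and its accuracy}\label{app:newton}

Put $\mu=\lambda\nu$. By Assumption~\ref{a:convex}, each $F\in\{L_n,L_{n,/1},\dots,L_{n,/n}\}$ is $\mu$-strongly convex. It therefore has a unique minimizer, and for all $\bbeta,\bbeta'$,
\begin{equation}\label{eq:sc}
\mu\|\bbeta-\bbeta'\|\le\|\nabla F(\bbeta)-\nabla F(\bbeta')\|,
\qquad
\nabla^2F(\bbeta)\succeq\mu\mathbf{I}_p .
\end{equation}
In the rest of this appendix $F=L_{n,/i}$, and all bounds are uniform in $i\in[n]$.

Since $\nabla^2F(\hb)=\bG-\ddl_i(\hb)\bx_i\bx_i^\top$, we have $\nabla^2F(\hb)\,\bG^{-1}\bx_i=(1-H_{ii})\bx_i$. If $\bx_i\ne\bzero$, the inner product of this identity with $\bG^{-1}\bx_i$ shows that $1-H_{ii}>0$. Hence $0\le H_{ii}<1$ in all cases. With $\bg:=\dl_i(\hb)\bx_i$, the identity and the two optimality conditions give
\begin{equation}\label{eq:three}
\nabla^2F(\hb)\,\bd=\bg,\qquad \nabla F(\hb)=-\bg,\qquad \nabla F(\hbi)=\bzero .
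\end{equation}

\begin{lemma}\label{lem:newton}
In the setting of Theorem~\ref{thm:main}, $\|\bd-\bDelta\|\lesssim n^{-1/2}$.
\end{lemma}

\begin{proof}
By Assumption~\ref{a:sep}, $F(\bbeta)=\sum_{k=1}^{N}f_k(\ba_k^\top\bbeta)$ with $N=n-1+p$. Here the pairs $(f_k,\ba_k)$ are $(\ell(y_j,\cdot),\bx_j)$ for $j\in[n]\setminus\{i\}$ and $(\lambda r_m,\be_m)$ for $m\in[p]$. The matrix $\bA$ with rows $\ba_k^\top$ satisfies $\|\bA\|\lesssim1$ by Lemma~\ref{lem:basic}(b). Call a random vector $\bh$ \emph{flat} if $\|\bA\bh\|_\infty\lesssim n^{-1/2}$.

\medskip\noindent\emph{The Taylor bound.}
With $u_k=\ba_k^\top\bbeta$ and $t_k=\ba_k^\top\bh$, we have
\[
\bR(\bbeta,\bh):=\nabla F(\bbeta+\bh)-\nabla F(\bbeta)-\nabla^2F(\bbeta)\bh=\bA^\top\brho,
\qquad
\rho_k=f_k'(u_k+t_k)-f_k'(u_k)-f_k''(u_k)t_k .
\]
Let $\bbeta\in\{\hb,\hbi\}$ and let $\bh$ be flat. Then $f_k''$ has Lipschitz constant $\lesssim1$ between $u_k$ and $u_k+t_k$. For a penalty term this is Assumption~\ref{a:growth}, applied along one coordinate. For a loss term it follows from Lemma~\ref{lem:basic}(c), because $u_k\lesssim1$ by Lemma~\ref{lem:apriori}. Thus $\rho_k\lesssim t_k^2\lesssim n^{-1}$, and
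\begin{equation}\label{eq:taylor}
\|\bR(\bbeta,\bh)\|\le\|\bA\|\sqrt N\,\|\brho\|_\infty\lesssim n^{-1/2}.
\end{equation}

\medskip\noindent\emph{From $\hbi$ to $\hb$.}
Let $\bK=\nabla^2F(\hbi)$ and $\bw=\bK^{-1}\bg$, so that
\[
\ba_k^\top\bw=\dl_i(\hb)\cdot\bx_i^\top(\bK^{-1}\ba_k).
\]
The first factor is $\lesssim1$ by Lemmas~\ref{lem:apriori} and~\ref{lem:basic}(c). The vector $\bK^{-1}\ba_k$ is independent of $\bx_i$ and has norm at most $\|\bA\|/\mu$, so the second factor is $\lesssim n^{-1/2}$ by Lemma~\ref{lem:basic}(a). Hence $\bw$ is flat. By \eqref{eq:three}, $\nabla F(\hb)=\nabla F(\hbi)-\bK\bw$. Therefore \eqref{eq:sc} and \eqref{eq:taylor} give
\[
\mu\|\bDelta-\bw\|\le\|\nabla F(\hbi-\bw)-\nabla F(\hb)\|=\|\bR(\hbi,-\bw)\|\lesssim n^{-1/2}.
\]
Since $\|\bA\bDelta\|_\infty\le\|\bA\bw\|_\infty+\|\bA\|\,\|\bDelta-\bw\|$, the vector $\bDelta$ is flat.

\medskip\noindent\emph{From $\hb$ to $\hbi$.}
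By \eqref{eq:three}, $\bR(\hb,\bDelta)=\bg-\nabla^2F(\hb)\bDelta=\nabla^2F(\hb)(\bd-\bDelta)$. As $\bDelta$ is flat, \eqref{eq:sc} and \eqref{eq:taylor} give
\[
\mu\|\bd-\bDelta\|\le\|\bR(\hb,\bDelta)\|\lesssim n^{-1/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

The vectors $\bDelta$ and $\bd$ are independent of $\bx_0$. Lemmas~\ref{lem:apriori} and~\ref{lem:newton}, together with Lemma~\ref{lem:basic}(a), therefore give
\[
\bx_0^\top\hb\lesssim1,\qquad
\bx_0^\top\bDelta\lesssim n^{-1/2},\qquad
\bx_0^\top(\bd-\bDelta)\lesssim n^{-1}.
\]
By Lemma~\ref{lem:basic}(c), both $\dl(y_0,\cdot)$ and $\ddl(y_0,\cdot)$ are $\lesssim1$ on an interval containing $\bx_0^\top\hb$, $\bx_0^\top(\hb+\bDelta)$ and $\bx_0^\top(\hb+\bd)$.

\subsection{Proof of Part 1}
By the mean value theorem,
\[
\Inew-\Itrue=\ell_0(\hb+\bd)-\ell_0(\hb+\bDelta)\lesssim|\bx_0^\top(\bd-\bDelta)|\lesssim n^{-1}.
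\]

\subsection{Proof of Part 2}
In the same way, $\Itrue=\ell_0(\hb+\bDelta)-\ell_0(\hb)\lesssim|\bx_0^\top\bDelta|\lesssim n^{-1/2}$.

\subsection{Proof of Part 3}
By definition, $\Iif=(1-H_{ii})\,\dl_0(\hb)\,\bx_0^\top\bd$. Since $0<1-H_{ii}\le1$, Taylor's theorem gives
\begin{align*}
|\Iif-(1-H_{ii})\Itrue|
&\le|\dl_0(\hb)\,\bx_0^\top(\bd-\bDelta)|+|\dl_0(\hb)\,\bx_0^\top\bDelta-\Itrue|\\
&\lesssim|\bx_0^\top(\bd-\bDelta)|+(\bx_0^\top\bDelta)^2\lesssim n^{-1}.
\end{align*}
By the definition of $\lesssim$, the three bounds hold simultaneously for all $i\in[n]$ and imply the stated $o_P$ and $O_P$ rates.\qed

\section{Auxiliary Lemmata}\label{app:aux}

Let $\bX$ be the matrix with rows $\bx_0^\top,\dots,\bx_n^\top$. Since $\bz_0$ is not a training point, we set $L_{n,/0}=L_n$ and $\hb_{/0}=\hb$. Then $\hbj$ is independent of $\bx_j$ for every $0\le j\le n$.

\begin{lemma}\label{lem:basic}
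Under Assumptions \ref{a:growth}, \ref{b:x} and \ref{b:y}:
\begin{enumerate}
\item[(a)] $\bx_j^\top\bv\lesssim n^{-1/2}\|\bv\|$, uniformly over any family of polynomially many pairs $(j,\bv)$ in which $\bv$ is independent of $\bx_j$.
\item[(b)] $\|\bX\|\lesssim1$, and in particular $\|\bx_j\|\lesssim1$.
\item[(c)] If $U\lesssim1$, then $\dl(y_j,u)$, $\ddl(y_j,u)$ and $\dddl(y_j,u)$ are $\lesssim1$, uniformly over $0\le j\le n$ and $|u|\le U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $\bv$, the variable $\bx_j^\top\bv$ is centered normal with variance at most $C_X\|\bv\|^2/p$. Its modulus exceeds $\sqrt{C_X/p}\,\|\bv\|\log n$ with probability at most $2e^{-(\log n)^2/2}$. Take a union bound.

(b) An $m\times p$ matrix $\bZ$ of independent standard normals satisfies $\PP(\|\bZ\|>\sqrt m+\sqrt p+t)\le e^{-t^2/2}$ for $t>0$ \citep[Theorem II.13]{ds}. Apply this with $m=n+1$ and $t=\sqrt p$, noting that $\bX$ has the law of $\bZ\bSigma^{1/2}$.

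(c) Assumption~\ref{b:y} and a union bound give $y_j\lesssim1$, so Assumption~\ref{a:growth} bounds $\dl$ and $\dddl$ on $|u|\le U+1$. By Taylor's theorem, $\ddl(y,u)=\dl(y,u+1)-\dl(y,u)-\frac12\dddl(y,\xi)$ for some $\xi\in(u,u+1)$, which bounds $\ddl$.
\end{proof}

\begin{lemma}\label{lem:apriori}
In the setting of Theorem~\ref{thm:main}, $\|\hbi-\hb\|\lesssim1$ and $\bx_j^\top\hbi\lesssim1$, uniformly over $0\le i,j\le n$.
\end{lemma}

\begin{proof}
By \eqref{eq:center} and Lemma~\ref{lem:basic}, we have $\bx_k^\top\bo\lesssim1$ and hence $\dl_k(\bo)\lesssim1$. Since $\nabla r(\bo)=\bzero$, inequality \eqref{eq:sc} gives
\[
\mu\|\hbj-\bo\|\le\|\nabla L_{n,/j}(\bo)\|\le\|\bX\|\sqrt n\,\max_k|\dl_k(\bo)|\lesssim\sqrt n .
\]
Thus $\|\hbj\|\lesssim\sqrt n$, and $\bx_j^\top\hbj\lesssim1$ by Lemma~\ref{lem:basic}(a). For $j\in[n]$, inequality \eqref{eq:sc} now gives
\[
\mu\|\hbj-\hb\|\le\|\nabla L_n(\hbj)\|=|\dl_j(\hbj)|\,\|\bx_j\|\lesssim1 .
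\]
Finally, $|\bx_j^\top\hbi|\le|\bx_j^\top\hbj|+\|\bx_j\|\,\|\hbi-\hbj\|\lesssim1$.
\end{proof}

\section{On the centering convention}\label{app:center}

This appendix only justifies Remark~\ref{rem:center}. We work under the six assumptions, without \eqref{eq:center}.

\paragraph{Some centering is necessary.}
Take $\ell(y,u)=\frac12(y-u)^2$, $\bSigma=\mathbf{I}_p/p$, standard normal responses independent of the features, $\lambda=1$, and $r(\bbeta)=\frac12\|\bbeta-M\be_1\|^2$. The six assumptions hold with constants that do not depend on $M$. Both $\hb$ and $\hbi$ are affine in $M$, so $\Itrue$ is a polynomial in $M$ of degree at most two. Its $M^2$ coefficient is a rational function of the features, and equals $3/8$ when $\bx_0=\bx_i=\be_1$ and the other features vanish. This coefficient is therefore almost surely nonzero. So for each $n$ we can choose $M=M_n$ with $\PP(|\Itrue|\ge1)\ge\frac12$, and Part 2 fails.

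\paragraph{The bound used in the original proof implies \eqref{eq:center}.}
Suppose that $\|\hbi\|=O_P(\sqrt p)$ for one index $i$. For $0\le j\le n$, let $\bb_j$ minimize $L_{n,/j}$ over the ball $\|\bbeta\|\le\sqrt n\log n$. Then $\bb_j$ is independent of $\bx_j$, so $\bx_j^\top\bb_j\lesssim1$. For $j\in[n]$, strong convexity and the optimality conditions on the ball give
\[
\mu\|\bb_j-\bb_0\|^2
\le\big(\nabla L_n(\bb_j)-\nabla L_n(\bb_0)\big)^\top(\bb_j-\bb_0)
\le\dl_j(\bb_j)\,\bx_j^\top(\bb_j-\bb_0).
\]
Hence $\|\bb_j-\bb_0\|\lesssim1$ and $\bx_j^\top\bb_0\lesssim1$. With probability tending to one, $\|\hbi\|\le\frac12\sqrt n\log n$, so that $\bb_i=\hbi$ and $\bb_0$ lies in the interior of the ball. In that case $\nabla L_n(\bb_0)=\bzero$, and strong convexity of $r$ gives
\[
\mu\|\bb_0-\bo\|\le\lambda\|\nabla r(\bb_0)\|=\Big\|\sum_{j=1}^n\dl_j(\bb_0)\bx_j\Big\|\lesssim\sqrt n .
\]
Thus $\|\bo\|\lesssim\sqrt n$. Since $\bo$ is deterministic, this is \eqref{eq:center}.

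\end{document}
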